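\documentclass[12pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dL}{\textup{\textsf{dL}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\FV}{\mathsf{FV}}
\newcommand{\BV}{\mathsf{BV}}
\newcommand{\fv}{\mathrm{fv}}
\newcommand{\bv}{\mathrm{bv}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\dom}{\,\&\,}
\newcommand{\ph}{{\bullet}}
\newcommand{\hole}{{\_}}
\newcommand{\true}{\mathit{true}}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\xs}{{\bar x}}
\newcommand{\zs}{{\bar z}}

\begin{document}
\title{Short Proofs of Relative Completeness for the Uniform\\
Substitution Calculus of Differential Dynamic Logic}
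\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives two short proofs of relative completeness for Platzer's uniform substitution calculus for \emph{differential dynamic logic} (\dL).
The first applies to the calculus as originally defined, where admissibility of a substitution refers to \emph{semantic} free variables.
It covers all \dL{} formulas and needs no induction: every valid formula follows from two fixed first-order tautologies by two substitutions and one modus ponens.
Its side conditions, however, are as hard to check as validity itself.
The second proof uses only decidable, \emph{syntactic} side conditions.
Like the original argument, it works in the language without program constants and quantifier symbols, and it treats evolution domains as abbreviations.
One structural induction shows that every formula of that language is provably equivalent to a formula of the differentially expressive base logic.
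A self-contained soundness proof is included.
\end{abstract}

\section{Introduction}

\emph{Differential dynamic logic} (\dL) \cite{P08,P12} extends real arithmetic with modalities for programs that may contain differential equations.
Platzer \cite{P17} axiomatized it by individual formulas, whose instances are produced by a version of Church's rule of \emph{uniform substitution} \cite{Church}.
His main theorem says that this calculus is sound, and complete relative to every differentially expressive logic $L$.

The original completeness proof refines the one for differential game logic \cite{P15}.
It brings a valid formula into conjunctive normal form, pushes negations inward, and descends along a lexicographic well-founded order, distinguishing both quantifiers and both modalities.
A separate induction supplies the axiom instances.
Later uniform substitution calculi for games obtain completeness by reduction to these results \cite{P18,P19}, and the proof for communicating hybrid programs uses a similar order \cite{BMP}.
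The purpose of this article is to prove the theorem without that machinery.

The first proof (Theorem~\ref{thm:complete}) rests on one observation, which does not seem to have been recorded before.
In \cite{P17}, admissibility of a substitution is defined from the variables on which its replacements depend \emph{semantically}.
A valid formula depends on none, so it can be substituted under any quantifier.
This gives every valid formula a derivation of five lines and proves the theorem as stated, for the whole language.

That derivation cannot be checked by a prover, which has to approximate free variables syntactically.
The second proof (Theorem~\ref{thm:syntactic}) is independent of the first and uses syntactic side conditions only.
It retains two conventions of the original argument: formulas contain no program constants or quantifier symbols, and evolution domains are abbreviations.
Call a formula \emph{reducible} if it is provably equivalent to a formula of $L$.
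Valid reducible formulas are provable, whatever their size or shape, so it is enough to show that each operator preserves reducibility.
The auxiliary formulas used on the way need not be smaller than anything, which removes the well-founded order.
Reducibility is closed under negation, which removes the normal forms and the separate diamond cases.
A single first-order abbreviation makes the substitutions for assignments and loops admissible, without renaming bound variables.

The ingredients of the second proof have precedents.
Using an expressed weakest precondition as a loop invariant goes back to work on Cook's completeness theorem \cite{Cook}.
Handling the other direction of a loop by substituting for a fresh predicate symbol is Platzer's idea \cite{P15,P17}, as is the elimination of evolution domains \cite{P12,P15}.
Closest in organization is the work of Abou El Wafa and Platzer \cite{AP22}, who prove game and fixpoint logics complete relative to \emph{provably} expressive fragments and verify that property for particular fragments.
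Here, provable expressiveness is derived from differential expressiveness.
Expressing substitution by quantifiers and equality is Tarski's device \cite{Tarski}; the form used below also defines assignments in \cite{AP25}.

Sections~\ref{sec:dL}--\ref{sec:axioms} recall the logic and the calculus, and Section~\ref{sec:completeness} contains both completeness proofs.
Soundness is proved in Appendix~\ref{app:proofs}, so no result of \cite{P17} is assumed.

\section{Differential Dynamic Logic}\label{sec:dL}

This section fixes notation for the logic of \cite{P17}.

\subsection{Syntax}

The set $\V$ of variables consists of infinitely many ordinary variables $x$ and their \emph{differential symbols} $x',x'',\dots$.
There are function symbols $f,g,h$, predicate symbols $p,q,r$, quantifier symbols $C$ with one argument and $P,Q$ with none, and program constants $a,b$.

\begin{definition}[Expressions]
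Terms, formulas, and hybrid programs are generated by
\begin{align*}
\theta,\eta &::= x \mid f(\theta_1,\dots,\theta_k) \mid \theta+\eta \mid \theta\cdot\eta \mid (\theta)'\\
\phi,\psi &::= \theta\geq\eta \mid p(\theta_1,\dots,\theta_k) \mid P \mid C(\phi) \mid \neg\phi \mid \phi\land\psi \mid \forall x\,\phi \mid \exists x\,\phi \mid [\alpha]\phi \mid \dia{\alpha}\phi\\
\alpha,\beta &::= a \mid x:=\theta \mid {?\psi} \mid x'=\theta\dom\psi \mid \alpha\cup\beta \mid \alpha;\beta \mid \alpha^*
\end{align*}
An expression is \emph{concrete} if it contains neither program constants nor quantifier symbols.
\end{definition}

Concrete expressions may contain function symbols, predicate symbols, and differentials.
Number literals are function symbols with a fixed meaning, and the remaining connectives and comparisons are abbreviations.
A differential equation may be a system; its variables $x$ are ordinary and its right-hand side contains no primes.
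The evolution domain $\psi$ is omitted when it is $\true$.

\subsection{Dynamic Semantics}

A \emph{state} is a map $\nu:\V\to\R$.
An \emph{interpretation} $I$ assigns a smooth real function to each $f$, a relation on $\R$ to each $p$, a set of states to each $P$, a map from sets of states to sets of states to each $C$, and a binary relation on states to each $a$.

\begin{definition}[Values]
The \emph{value} of an expression at $(I,\nu)$ is a real number for a term, a truth value for a formula, and a set of successor states for a program.
First-order constructs have their usual meaning over $\R$.
The value of $(\theta)'$ is $\sum_{x}\nu(x')\,\frac{\partial\theta}{\partial x}(\nu)$.
The set of states satisfying $C(\phi)$ is $I(C)$ applied to the set satisfying $\phi$.
The formulas $[\alpha]\phi$ and $\dia\alpha\phi$ say that $\phi$ holds in all and in some $\alpha$-successor, respectively.

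The program $a$ follows $I(a)$, the assignment $x:=\theta$ gives $x$ the value of $\theta$, and $?\psi$ leads from $\nu$ to $\nu$ if $\psi$ holds there and nowhere otherwise.
The operators $\cup$, $;$ and ${}^*$ are union, composition, and reflexive transitive closure.
A \emph{solution} of $x'=\theta\dom\psi$ from $\nu$ is a curve $\gamma$ of states on some interval $[0,T]$, $T\geq0$, with $\gamma(0)(x)=\nu(x)$, whose states satisfy $x'=\theta\land\psi$ and agree with $\nu$ outside $\{x,x'\}$, and along which the value of $x'$ is the time derivative of that of $x$ if $T>0$.
The successors are the endpoints $\gamma(T)$ of solutions.
A formula is \emph{valid} if it is true at all $(I,\nu)$.
\end{definition}

\subsection{Static Semantics}

\begin{definition}[{Semantic free and bound variables \cite[Section 2.3]{P17}}]\label{def:static}
For a term or formula $e$, a variable $x$ is in $\FV(e)$ if, in some interpretation, $e$ has different values in two states that differ only at $x$.
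A variable is in $\BV(\alpha)$ if, in some interpretation, some run of $\alpha$ changes it.
\end{definition}

Coarse syntactic approximations of these sets will suffice.
Let $\Var(e)$ be the finite set of variables mentioned in $e$, where $(\theta)'$ mentions $y$ and $y'$ for each $y\in\Var(\theta)$, and a differential equation for $x$ mentions $x$ and $x'$.
For concrete $e$, let $\fv(e)$ consist of the variables mentioned outside the scope of a quantifier on them.
For other $e$, let $\fv(e)=\V$.
Put $\bv(a)=\V$, $\bv(x:=\theta)=\{x\}$, $\bv(?\psi)=\emptyset$ and $\bv(x'=\theta\dom\psi)=\{x,x'\}$, and take unions for compound programs.

\begin{lemma}[Coincidence]\label{lem:coincidence}
In each interpretation, a term or formula $e$ has the same value in any two states that agree on $\FV(e)$.
Moreover, $\FV(e)\subseteq\fv(e)$ and $\BV(\alpha)\subseteq\bv(\alpha)$.
\end{lemma}

\section{Uniform Substitutions}\label{sec:usubst}

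A \emph{uniform substitution} $\sigma$ specifies replacements for some symbols: a term $\sigma f(\ph)$, a formula $\sigma p(\ph)$, $\sigma P$ or $\sigma C(\hole)$, or a program $\sigma a$.
The argument positions are marked by reserved nullary function symbols $\ph$ and a reserved nullary quantifier symbol $\hole$.
The result $\sigma e$ is computed homomorphically, except that a replaced symbol becomes its replacement with the arguments filled in:
\[
\sigma(f(\theta))=\{\ph\mapsto\sigma\theta\}\,\sigma f(\ph),\quad
\sigma(p(\theta))=\{\ph\mapsto\sigma\theta\}\,\sigma p(\ph),\quad
\sigma(C(\phi))=\{\hole\mapsto\sigma\phi\}\,\sigma C(\hole).
\]
The set $\FV(\sigma)$ collects the free variables of the replacements of \emph{function and predicate symbols}.
Replacements of quantifier symbols and program constants contribute nothing.
Write $\sigma_e$ for the restriction of $\sigma$ to the symbols occurring in $e$.

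\begin{definition}[{Admissibility \cite[Section 3]{P17}}]\label{def:admissible}
An application of $\sigma$ is defined only if $\FV(\sigma_e)\cap U=\emptyset$ at each of the following argument positions $e$, and likewise for the inner substitutions that fill in arguments.
Otherwise it \emph{clashes}.
\[
\begin{array}{l@{\qquad}l}
\text{argument } e & U\\\hline
\theta\text{ in }(\theta)',\quad \phi\text{ in }C(\phi) & \V\\
\phi\text{ in }\forall x\,\phi\text{ or }\exists x\,\phi & \{x\}\\
\theta\text{ and }\psi\text{ in }x'=\theta\dom\psi & \{x,x'\}\\
\phi\text{ in }[\alpha]\phi\text{ or }\dia\alpha\phi,\quad \beta\text{ in }\alpha;\beta,\quad \alpha\text{ in }\alpha^* & \BV(\sigma\alpha)
\end{array}
\]
\end{definition}

Rule US concludes $\sigma\phi$ from $\phi$ whenever $\sigma\phi$ is defined.
An inference is \emph{locally sound} if, in each interpretation, truth of its premises in all states implies truth of its conclusion in all states.
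Rule USR instantiates a locally sound inference by applying one $\sigma$ with $\FV(\sigma)=\emptyset$ to its premises and conclusion.

\begin{lemma}[Substitution]\label{lem:US}
US preserves validity, and USR preserves local soundness.
\end{lemma}

A derivation is called \emph{syntactic} if all its side conditions hold with $\fv,\bv$ in place of $\FV,\BV$.
These conditions are decidable.
They imply the semantic ones by Lemma~\ref{lem:coincidence}, and they imply those computed in \cite[Section 2.4]{P17}, whose sets are contained in $\fv$ and $\bv$.

\section{Axioms and Soundness}\label{sec:axioms}

The \emph{\dL{} calculus} \cite{P17} consists of US, USR, propositional logic, real arithmetic, and Figures~\ref{fig:dL} and~\ref{fig:ODE}.
As in the completeness section of \cite{P17}, arbitrary formulas are represented by nullary quantifier symbols, also in the first-order axioms and rules.
The variables in axioms and rules may be renamed, and in Figure~\ref{fig:dL} they may be differential symbols.
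The notation $\xs$ stands for a finite list of distinct variables.

\begin{figure}[tb]
\[
\begin{array}{ll@{\qquad}ll}
\dia\cdot & \dia aP\lr\neg[a]\neg P & \mathrm{V} & p\to[a]p\\
{[:=]} & [x:=f]p(x)\lr p(f) & \forall\mathrm{i} & \forall x\,p(x)\to p(f)\\
{[?]} & [?q]p\lr(q\to p) & & \forall x\,P\to P\\
{[\cup]} & [a\cup b]P\lr[a]P\land[b]P & \forall{\to} & \forall x\,(P\to Q)\to(\forall x\,P\to\forall x\,Q)\\
{[;]} & [a;b]P\lr[a][b]P & \mathrm{V}_\forall & p\to\forall x\,p\\
{[{}^*]} & [a^*]P\lr P\land[a][a^*]P & \exists & \exists x\,P\lr\neg\forall x\,\neg P\\
\mathrm{I} & [a^*](P\to[a]P)\to(P\to[a^*]P) & \mathrm{K} & [a](P\to Q)\to([a]P\to[a]Q)
\end{array}
\]
\[
\mathrm{G}\,\frac{P}{[a]P}\quad\;
\forall\,\frac{P}{\forall x\,P}\quad\;
\mathrm{MP}\,\frac{P\to Q\quad P}{Q}\quad\;
\mathrm{CQ}\,\frac{f(\xs)=g(\xs)}{p(f(\xs))\lr p(g(\xs))}\quad\;
\mathrm{CE}\,\frac{P\lr Q}{C(P)\lr C(Q)}
\]
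\caption{Modal and first-order axioms and rules}\label{fig:dL}
\end{figure}

\begin{figure}[tb]
\[
\begin{array}{ll}
\mathrm{DW} & [\delta]q(x)\\
\mathrm{DC} & [\delta]r(x)\to\bigl([\delta]p(x)\lr[x'=f(x)\dom q(x)\land r(x)]p(x)\bigr)\\
\mathrm{DE} & [\delta]p(x,x')\lr[\delta][x':=f(x)]p(x,x')\\
\mathrm{DI} & (q(x)\to[\delta](\rho)')\to([\delta]\rho\lr[?q(x)]\rho)\\
\mathrm{DG} & [\delta]p(x)\lr\exists y\,[x'=f(x),y'=g(x)y+h(x)\dom q(x)]p(x)\\
\mathrm{DS} & [x'=f\dom q(x)]p(x)\lr\forall t{\geq}0\,\bigl((\forall\, 0{\leq}s{\leq}t\;q(x+fs))\to[x:=x+ft]p(x)\bigr)\\[4pt]
 & (f)'=0\qquad (x)'=x'\qquad (f(\xs)+g(\xs))'=(f(\xs))'+(g(\xs))'\\
 & (f(\xs)\cdot g(\xs))'=(f(\xs))'\cdot g(\xs)+f(\xs)\cdot(g(\xs))'\\
 & [y:=g(x)][y':=1]\,\bigl((f(g(x)))'=(f(y))'\cdot(g(x))'\bigr)
\end{array}
\]
\caption{Axioms for differential equations and differentials. Here $\delta$ is $x'=f(x)\dom q(x)$. In DI, $\rho$ is $g(x)\sim h(x)$, and $(\rho)'$ is $(g(x))'\geq(h(x))'$ if $\sim$ is $\geq$ or $>$, and $(g(x))'=(h(x))'$ if $\sim$ is $=$ or $\neq$.}\label{fig:ODE}
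\end{figure}

\begin{theorem}[Soundness]\label{thm:sound}
Every formula derived in the \dL{} calculus from valid formulas is valid.
\end{theorem}

\section{Completeness}\label{sec:completeness}

A \emph{logic} $L$ is a set of formulas that contains the atoms $\theta\geq\eta$ and $p(\theta_1,\dots,\theta_k)$ and is closed under the first-order connectives and quantifiers.
(The base case of the proof in \cite{P17} likewise takes the valid first-order formulas as given.)
The valid formulas of $L$ are the \emph{$L$ tautologies}.

\begin{definition}[Differential expressiveness \cite{P15,P17}]
A logic $L$ is \emph{differentially expressive} if each \dL{} formula $\phi$ is semantically equivalent to some $\phi^\flat\in L$, and the calculus of $L$ supplies the equivalences
\begin{equation}\label{eq:ode}
\dia{x'=\theta}G\lr(\dia{x'=\theta}G)^\flat\qquad\text{for }G\in L.
\end{equation}
It is differentially expressive \emph{for concrete \dL{}} if it consists of concrete formulas and meets these requirements with $\phi$ ranging over concrete formulas.
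\end{definition}

\subsection{Semantic Admissibility}

The following is the main theorem of \cite{P17}, with admissibility as defined there and recalled in Definitions~\ref{def:static} and~\ref{def:admissible}.

\begin{theorem}[Relative completeness]\label{thm:complete}
Let $L$ be any differentially expressive logic.
A \dL{} formula is valid if and only if it is derivable from $L$ tautologies in the \dL{} calculus with its semantic admissibility conditions.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:sound}.
For the other, let $\phi$ be valid.
Then $\chi\equiv(x\geq0\lor\phi)$ is valid as well.
Neither formula takes two different values, so $\FV(\phi)=\FV(\chi)=\emptyset$.
Hence the substitution $\sigma=\{p\mapsto\chi,\ q\mapsto\phi\}$ for nullary predicate symbols $p,q$ has $\FV(\sigma)=\emptyset$ and cannot clash.
Now derive:
\[
\begin{array}{r@{\quad}l@{\qquad}l}
1. & \forall x\,(p\lr p) & \text{first-order tautology}\\
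2. & \forall x\,\bigl(p\lr(x\geq0\lor q)\bigr)\to q & \text{first-order tautology}\\
3. & \forall x\,(\chi\lr\chi) & \text{US with $\sigma$ on 1}\\
4. & \forall x\,(\chi\lr\chi)\to\phi & \text{US with $\sigma$ on 2}\\
5. & \phi & \text{MP on 3 and 4.}
\end{array}
\]
Line 2 is valid over $\R$ because its antecedent gives $p$ at $x=0$ and $p\lr q$ at $x=-1$.
\end{proof}

Lines 1 and 2 also follow from rule $\forall$, axiom $\forall$i, propositional logic and real arithmetic, so this proof depends on no property of $L$.
What it uses is the strength of the semantic side condition: for concrete $\phi$ not mentioning $x$, the requirement $x\notin\FV(\chi)$ is equivalent to the validity of $\phi$.
The next proof makes no use of that strength.

\subsection{Syntactic Admissibility}

The argument in \cite{P17} has no cases for program constants or quantifier symbols, and it chooses fresh variables, which their presence rules out.
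It also regards a modality with an evolution domain as an abbreviation of one without.
This section adopts the same setting.
The abbreviation is the ``there and back again'' equivalence of \cite{P12}, written here with an explicit clock $t$ such that $t,t'$ are fresh:
\begin{equation}\label{eq:domain}
[x'=\theta\dom\psi]\phi\;\lr\;
[t:=0][x'=\theta,t'=1]\bigl([x'=-\theta,t'=-1](t\geq0\to[x':=\theta]\psi)\to\phi\bigr).
\end{equation}
For a system, $x':=\theta$ is a sequence of assignments.
The equivalence is valid for concrete $\phi,\psi$.
Indeed, by uniqueness of solutions the backward flow retraces the forward flow as long as $t\geq0$, and $x':=\theta$ restores the forward value of $x'$.
So the inner box says that $\psi$ held throughout the forward flow.

\begin{theorem}[Syntactic relative completeness]\label{thm:syntactic}
Let $L$ be differentially expressive for concrete \dL{}, and let evolution domains be defined by \eqref{eq:domain}.
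Then every valid concrete formula has a syntactic derivation from $L$ tautologies and the equivalences \eqref{eq:ode} supplied by $L$.
\end{theorem}

Write $\vdash\phi$, and say that $\phi$ is \emph{provable}, if it has such a derivation.
Replacing quantifier symbols and program constants never clashes, since they contribute no free variables.
Substituting into $[?]$ or into a propositional tautology never clashes either, since these bind no variables.
All such instances are therefore available, as is $\phi\to\forall x\,\phi$ for $x\notin\fv(\phi)$.
In particular, CE replaces provable equivalents in any context.
The operators $[\alpha]$, $\forall x$ and $\exists x$ are \emph{monotone}, that is, they preserve provable implications, by G and K or by $\forall$ and $\forall{\to}$.

\begin{definition}[Reducibility]
A concrete formula $\phi$ is \emph{reducible} if $\vdash\phi\lr F$ for some $F\in L$.
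\end{definition}

\begin{lemma}[Reducible formulas]\label{lem:reducible}
The reducible formulas include $L$ and are closed under the first-order connectives and quantifiers.
Every valid reducible formula is provable.
\end{lemma}

\begin{proof}
Closure follows from that of $L$ by CE.
If $\phi$ is valid and $\vdash\phi\lr F$ with $F\in L$, then $F$ is an $L$ tautology by soundness, so $\vdash\phi$.
\end{proof}

A term cannot in general be put in for a variable that a program both reads and writes.
The following abbreviation avoids doing so.
Fix a list $\xs$ and a list $\zs$ of equally many fresh variables, and put
\[
\phi|_{\bar\theta}\;\equiv\;\exists\zs\,\bigl(\zs=\bar\theta\land\exists\xs\,(\xs=\zs\land\phi)\bigr).
\]

\begin{lemma}[Abstraction]\label{lem:abstraction}
Let $\phi$ be concrete, and let $\zs$ be disjoint from $\xs$, $\Var(\phi)$ and $\Var(\bar\theta)$.
\begin{enumerate}
\item[(a)] $\phi\lr\phi|_\xs$ is valid. If $\phi$ is reducible, then so is $\phi|_{\bar\theta}$.
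\item[(b)] $\fv(\phi|_\ph)=\fv(\phi)\setminus\xs$, and $\{\ph\mapsto\bar\theta\}$ turns $\phi|_\ph$ into $\phi|_{\bar\theta}$ without a clash.
\item[(c)] $\vdash\phi\to\phi|_\xs$.
\end{enumerate}
\end{lemma}

\begin{proof}
The formula $\phi|_{\bar\theta}$ says that $\phi$ holds once $\xs$ has received the values of $\bar\theta$.
With Lemma~\ref{lem:reducible}, this gives (a).
For (b), all occurrences of $\xs$ and $\zs$ are quantified, and the placeholders lie under $\exists\zs$ only.
For (c), let $B$ be $\zs=\xs\land\exists\xs\,(\xs=\zs\land\phi)$.
The dual $P\to\exists x\,P$ of $\forall$i gives $\vdash\phi\to(\zs=\xs\to B)$.
Generalizing over $\zs$ and using $\vdash\phi\to\forall\zs\,\phi$ gives $\vdash\phi\to(\exists\zs\,(\zs=\xs)\to\exists\zs\,B)$.
Finally, $\exists\zs\,(\zs=\xs)$ is an $L$ tautology.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:syntactic}]
By Lemma~\ref{lem:reducible}, it suffices to show that all concrete formulas are reducible.
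This is proved by structural induction, together with the claim that each concrete program $\alpha$ \emph{preserves reducibility}: $[\alpha]\phi$ is reducible for every reducible $\phi$.

Among formulas, the first-order cases are Lemma~\ref{lem:reducible}.
The case $[\alpha]\phi$ combines the two induction hypotheses, and $\dia\alpha\phi$ is provably equivalent to $\neg[\alpha]\neg\phi$.
For the program cases, let $\phi$ be any reducible formula.

\begin{enumerate}
\item \emph{Test, choice, composition.}
The axioms equate $[?\psi]\phi$, $[\alpha\cup\beta]\phi$ and $[\alpha;\beta]\phi$ with $\psi\to\phi$, $[\alpha]\phi\land[\beta]\phi$ and $[\alpha][\beta]\phi$.
These are reducible by the induction hypotheses for $\psi,\alpha,\beta$.

\item \emph{Assignment.}\label{case:assign}
Use Lemma~\ref{lem:abstraction} with the single variable $x$.
The formula $\phi\lr\phi|_x$ is valid and reducible, hence provable.
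By (b), the substitution $\{f\mapsto\theta,\ p(\ph)\mapsto\phi|_\ph\}$ applies to axiom $[:=]$ and yields $[x:=\theta](\phi|_x)\lr\phi|_\theta$.
So $[x:=\theta]\phi$ is provably equivalent to the reducible formula $\phi|_\theta$.

\item \emph{Differential equation.}
Choose $G\in L$ with $\vdash\phi\lr G$.
Axiom $\dia\cdot$ and \eqref{eq:ode} give $\vdash[x'=\theta]\phi\lr\neg(\dia{x'=\theta}\neg G)^\flat$, so all differential equations without domains preserve reducibility.
If there is a domain $\psi$, it is reducible by the induction hypothesis.
The right-hand side of \eqref{eq:domain} is then reducible by what was just shown and Case~\ref{case:assign}, neither of which used an induction hypothesis.

\item \emph{Repetition.}
Let $W\equiv[\alpha^*]\phi$, where $\alpha$ preserves reducibility.
The aim is $\vdash W\lr W^\flat$.

The formula $W^\flat\to\phi\land[\alpha]W^\flat$ is valid and reducible, hence provable.
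Rule G and axiom I give $\vdash W^\flat\to[\alpha^*]W^\flat$, and monotonicity gives $\vdash W^\flat\to W$.

For the converse, let $\xs$ list $\Var(W)$, let $p$ be a predicate symbol that occurs in neither $W$ nor $W^\flat$, and consider
\[
\forall\xs\,\Bigl(p(\xs)\to\bigl(\phi\land[\alpha]p(\xs)\bigr)\big|_\xs\Bigr)\to\bigl(p(\xs)\to W^\flat\bigr).
\]
This formula is valid: since $\alpha$ changes only $\xs$, the antecedent ensures that, in every state reached by $\alpha^*$, the formula $p(\xs)$ implies $\phi$ and survives another run of $\alpha$.
It is also reducible, hence provable.
By (b), the substitution $\{p(\ph)\mapsto W|_\ph\}$ has no free variables and does not clash.
With $\widehat W\equiv W|_\xs$, and the same $\zs$ throughout, it yields
\begin{equation}\label{eq:loop}
\vdash\forall\xs\,\Bigl(\widehat W\to\bigl(\phi\land[\alpha]\widehat W\bigr)\big|_\xs\Bigr)\to\bigl(\widehat W\to W^\flat\bigr).
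\end{equation}
By (c), $\vdash W\to\widehat W$, so axiom $[{}^*]$ and monotonicity give $\vdash W\to\phi\land[\alpha]\widehat W$.
The operation $\psi\mapsto\psi|_\xs$ is built from $\land$ and $\exists$ and is therefore monotone.
Applying it to both sides and generalizing over $\xs$ proves the antecedent of \eqref{eq:loop}.
Thus $\vdash\widehat W\to W^\flat$, and so $\vdash W\to W^\flat$.\qedhere
\end{enumerate}
\end{proof}

The convention on evolution domains cannot simply be dropped from Theorem~\ref{thm:syntactic}, as the next statement shows.
It is proved in the appendix and is not used elsewhere.

\begin{proposition}[Evolution domains]\label{prop:domain}
The logic $L_0$ of concrete formulas without evolution domains is differentially expressive for concrete \dL.
Without \eqref{eq:domain}, the valid formula
\[
x=1\to\dia{x'=x\cdot x\dom x\leq2}\,x=2
\]
has no syntactic derivation from $L_0$ tautologies.
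\end{proposition}

\section{Conclusions}

With semantic admissibility, completeness of the uniform substitution calculus follows from the fact that valid formulas have no free variables.
With syntactic admissibility, for concrete formulas and with evolution domains as abbreviations, it follows because every operator preserves provable equivalence to the base logic.
That argument uses expressiveness only at differential equations and loops.
No claim is made here about syntactic derivations of formulas that contain program constants or quantifier symbols.

\appendix
\section{Proofs}\label{app:proofs}

Besides elementary calculus, this article uses two classical facts \cite{Walter}.
An initial value problem with a smooth right-hand side has at most one solution on a given interval.
A linear initial value problem whose coefficients are continuous on an interval has a solution on that whole interval.

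\begin{proof}[Proof of Lemma~\ref{lem:coincidence}]
Let $\nu$ and $\omega$ agree on $\FV(e)$.
If they differ in only finitely many variables, change these one at a time; by Definition~\ref{def:static} the value of $e$ stays the same.
Otherwise they differ at some $y$ outside $X=\Var(e)$, and $y\notin\FV(e)$.
Any bijection $\pi$ of $\R^{\V\setminus X}$ acts on states by leaving the values of $X$ alone.
Obtain $I^\pi$ from $I$ by transporting the meanings of program constants and quantifier symbols along this action.
All other constructs of $e$ read and write only $X$, so by induction $e$ has the same value at $(I^\pi,\pi\mu)$ as at $(I,\mu)$, for every state $\mu$.
Choose $\pi$ so that, outside $X$, the states $\pi\nu$ and $\pi\omega$ differ only at $y$.
Then the finite case applies to them in $I^\pi$.

The inclusion $\BV(\alpha)\subseteq\bv(\alpha)$ is immediate by induction on $\alpha$.
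The inclusion $\FV(e)\subseteq\fv(e)$ is trivial unless $e$ is concrete.
For concrete expressions, induction shows that states agreeing on a set $Y\supseteq\fv(e)$ give a term or formula the same value, and give a program the same successors up to agreement on $Y$.
At a quantifier on $x$, use the hypothesis for $Y\cup\{x\}$.
At a differential equation, use the same curve for $x,x'$ from both states.
The other cases are direct.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:US}]
The proof uses the adjoint interpretations of \cite{P17} and, following \cite{P19}, keeps the adjoint fixed while the state varies.
Fix $I$ and $\nu$.
Let $J$ agree with $I$ except on the replaced symbols.
For those, $J(f)(d)$ and $J(p)(d)$ are the values of $\sigma f(\ph)$ and $\sigma p(\ph)$ at $(I[\ph\mapsto d],\nu)$; the set $J(C)(R)$ consists of the states satisfying $\sigma C(\hole)$ in $I[\hole\mapsto R]$; and $J(P)$, $J(a)$ are the meanings of $\sigma P$, $\sigma a$ in $I$.
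The function $J(f)$ is smooth, since terms are jointly smooth in their variables and placeholders.

\emph{Claim: if $\sigma e$ is defined and $\omega$ agrees with $\nu$ on $\FV(\sigma_e)$, then $\sigma e$ has the same value at $(I,\omega)$ as $e$ has at $(J,\omega)$.}

Use induction on $e$, first for substitutions that replace only symbols without arguments, and then in general.
Each operator evaluates an argument only in states that differ from $\omega$ within the set $U$ of Definition~\ref{def:admissible}, where $U=\emptyset$ for positions not listed.
For modalities and composition, this holds because the induction hypothesis identifies the $\alpha$-successors in $J$ with the $\sigma\alpha$-successors in $I$.
For repetition, apply that observation once per iteration.
By admissibility, the induction hypothesis for the argument applies in all these states.
This settles every operator other than a replaced symbol.

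A replaced symbol without arguments is settled by the definition of $J$, together with Lemma~\ref{lem:coincidence} for function and predicate symbols.
For a replaced $f(\theta)$, let $d$ be the common value of $\sigma\theta$ at $(I,\omega)$ and $\theta$ at $(J,\omega)$.
The claim for $\{\ph\mapsto\sigma\theta\}$, with $\omega$ in the role of $\nu$, shows that $\sigma(f(\theta))$ has the value of $\sigma f(\ph)$ at $(I[\ph\mapsto d],\omega)$.
By Lemma~\ref{lem:coincidence}, this is $J(f)(d)$.
Predicate symbols are treated in the same way.
For a replaced $C(\phi)$, the same set $R$ of states satisfies $\sigma\phi$ in $I$ and $\phi$ in $J$, because $U=\V$.
The claim for $\{\hole\mapsto\sigma\phi\}$ then shows that $\sigma(C(\phi))$ holds exactly on $J(C)(R)$.
This proves the claim.

Taking $\omega=\nu$ shows that US preserves validity.
If $\FV(\sigma)=\emptyset$, the claim applies to all $\omega$ with the same $J$.
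So $\sigma\phi$ holds everywhere in $I$ exactly when $\phi$ holds everywhere in $J$, and USR preserves local soundness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
By Lemma~\ref{lem:US}, it remains to check that the axioms are valid and the rules locally sound.
None of these checks depends on the names of the variables.

In Figure~\ref{fig:dL}, axioms $[{}^*]$ and I are unfolding and induction for a reflexive transitive closure.
Axioms V and V$_\forall$ hold because a nullary predicate symbol does not depend on the state.
The others are immediate from the semantics of their operators.
Rules G and $\forall$ are locally sound because their premise holds in all states, MP is sound in each state, and CQ and CE apply one function to equal arguments.

In Figure~\ref{fig:ODE}, DW and DE hold because the endpoint of a solution satisfies $q(x)$ and $x'=f(x)$.
Initial segments of solutions are solutions, so a formula that holds after all solutions holds throughout each of them.
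Under the assumption of DC, both differential equations therefore have the same solutions.

For DI, if $q(x)$ fails initially, both boxes are vacuously true.
Otherwise the solution of duration $0$ shows that $[\delta]\rho$ implies $\rho$.
Conversely, along a solution of positive duration, $(g(x))'-(h(x))'$ is the time derivative of $g(x)-h(x)$ by the chain rule.
The assumption makes this derivative nonnegative throughout, or zero throughout if $\sim$ is $=$ or $\neq$.
By the mean value theorem, $\rho$ is preserved.

For DG, each solution of $\delta$ extends to the larger system from every initial value of $y$, since the equation for $y$ is linear with coefficients continuous in time.
Conversely, resetting $y,y'$ to their initial values turns a solution of the larger system into one of $\delta$.
Neither change affects $p(x)$ or $q(x)$.
Axiom DS holds because $x+fs$ is the value at time $s$ of the only solution of $x'=f$.
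The last five axioms are the rules for differentiating constants, coordinates, sums, products and compositions.
In the last one, the two assignments make $(f(y))'$ the derivative of $f$ at $g(x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:domain}]
The valid equivalence \eqref{eq:domain} eliminates all domains from a concrete formula.
Taking $\flat$ to be the identity on $L_0$ makes \eqref{eq:ode} a tautology, so $L_0$ is differentially expressive for concrete \dL.

Now change the semantics of $x'=\theta\dom\psi$ as follows.
If the maximal forward solution of $x'=\theta$ from $\nu$ exists only for a bounded time and violates $\psi$ somewhere, discard all solutions of positive duration from $\nu$.
Otherwise keep all solutions.
Formulas of $L_0$ retain their meaning.
The inductions for $\fv$ and $\bv$ in Lemma~\ref{lem:coincidence} still apply.
So does the proof of Lemma~\ref{lem:US} with these sets, since the new clause evaluates $\theta$ and $\psi$ only in states that differ from $\nu$ within $\{x,x'\}$.

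The axioms and rules remain sound as well; only those with differential equations need attention.
The arguments for DW, DE and DI are unchanged, because the remaining solutions are closed under initial segments and include those of duration $0$.
Nothing is discarded in DS.
In DG, the added linear equation does not change the time of existence, so both sides discard together.
In DC, if $\delta$ discards, then so does the equation with the smaller domain.
If the maximal solution exists for a bounded time and stays in $q(x)$, then it stays in $r(x)$ by the assumption, and neither side discards.
Nor does either side discard if it exists for all time.
In each case, both sides have the same solutions under the assumption.

Hence everything syntactically derivable from $L_0$ tautologies is valid in the new semantics.
The solution of $x'=x\cdot x$ from $x=1$ is $1/(1-t)$.
It reaches $2$ within the domain, so the displayed formula is valid.
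But it exists only for $t<1$ and leaves $x\leq2$, so that formula fails in the new semantics.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AP22} N.~Abou El Wafa and A.~Platzer. First-order game logic and modal $\mu$-calculus. arXiv:2201.10012, 2022.
\bibitem{AP25} N.~Abou El Wafa and A.~Platzer. Differential equations as fixpoints and games. arXiv:2504.03495, 2025.
\bibitem{BMP} M.~Brieger, S.~Mitsch, and A.~Platzer. Complete dynamic logic of communicating hybrid programs. arXiv:2408.05012, 2024.
\bibitem{Church} A.~Church. \emph{Introduction to Mathematical Logic}. Princeton University Press, 1956.
\bibitem{Cook} S.~A. Cook. Soundness and completeness of an axiom system for program verification. \emph{SIAM J. Comput.}, 7(1):70--90, 1978.
\bibitem{P08} A.~Platzer. Differential dynamic logic for hybrid systems. \emph{J. Autom. Reasoning}, 41:143--189, 2008.
\bibitem{P12} A.~Platzer. The complete proof theory of hybrid systems. In \emph{LICS}, pages 541--550, 2012.
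\bibitem{P15} A.~Platzer. Differential game logic. \emph{ACM Trans. Comput. Log.}, 17(1), 2015. arXiv:1408.1980.
\bibitem{P17} A.~Platzer. A complete uniform substitution calculus for differential dynamic logic. \emph{J. Autom. Reasoning}, 59:219--265, 2017. arXiv:1601.06183.
\bibitem{P18} A.~Platzer. Uniform substitution for differential game logic. In \emph{IJCAR}, 2018. arXiv:1804.05880.
\bibitem{P19} A.~Platzer. Uniform substitution at one fell swoop. In \emph{CADE}, 2019. arXiv:1902.07230.
\bibitem{Tarski} A.~Tarski. A simplified formalization of predicate logic with identity. \emph{Arch. Math. Logik Grundlagenforsch.}, 7:61--79, 1965.
\bibitem{Walter} W.~Walter. \emph{Ordinary Differential Equations}. Springer, 1998.
\end{thebibliography}
\end{document}
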